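# Interior Point Algorithms for General Linear Complementarity Problems with Several Rescalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point methods solve a linear complementarity problem (LCP) in time polynomial in the input size and in $\kappa$ if one inequality, the $\mathcal P_*(\kappa)$ inequality, holds for all vectors, possibly after a rescaling of the rows. We show that this inequality can be replaced by a disjunction of any fixed number of such inequalities. Given an arbitrary rational LCP, a bound $\tilde\kappa$ and $m$ positive row rescalings, of total size $L$, our first algorithm runs in time $(L(1+\tilde\kappa))^{O(m)}$. It solves the LCP, proves it infeasible, or finds one vector that violates the $\mathcal P_*(\tilde\kappa)$ inequality under all $m$ rescalings at once. The resulting matrix classes form an infinite hierarchy. Its first level is described by the optimized handicap, and its $n$th level contains every sufficient matrix of order $n$.

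A second algorithm treats sufficient matrices for which, after an unknown rescaling, each vector satisfies the inequality on one of $m$ given blocks of coordinates. Its running time also depends on the logarithm of the condition number of that rescaling. It yields a polynomial algorithm for quadratic games with the P-property, polyhedral strategy sets and a fixed number of players. All exponents grow with $m$, so polynomial solvability of all sufficient LCPs remains open.

*Key words:* linear complementarity problem, sufficient matrix, handicap, row rescaling, interior point method, EP theorem, simplicial algorithm.

## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for vectors $x,s\in\mathbb R^n$ with

$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge 0, \tag{1}$$

where $xs$ is the coordinatewise product.

The problem is NP-hard. Kojima, Megiddo, Noma and Yoshise [9] showed that *interior point methods* (IPMs) solve it in time polynomial in the input size and in $\kappa$ when $M$ is a $\mathcal P_*(\kappa)$-matrix. The least such $\kappa$ is the *handicap* of $M$. It is finite exactly for the sufficient matrices, but it can be exponential in the input size.

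Illés, Nagy and Terlaky [7] observed that an IPM needs the $\mathcal P_*(\kappa)$ inequality only for its own Newton directions. Their algorithms accept any matrix, and either solve the problem or certify that $M$ is not $\mathcal P_*(\tilde\kappa)$ for a prescribed $\tilde\kappa$. Such algorithms are said to be in *existentially polynomial* (EP) form. This certificate is much weaker than the certificate of non-sufficiency in the EP theorem of Fukuda, Namiki and Tamura [4], for which no polynomial algorithm is known.

Two recent papers narrow the gap. E.-Nagy and Végh [2] replace the handicap by the *optimized handicap*, its best value over all positive row rescalings. Ma, Végh and Vladu [11] reduce the dependence on either quantity from linear to square root. Both results still require a single inequality that is valid for all vectors.

A P-matrix, in contrast, is described by a disjunction: for each $y\ne0$, *some* product $y_i(My)_i$ is positive. We show that IPMs can handle disjunctions of any fixed size.

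- Suppose that $m$ row rescalings are given, and that each vector satisfies the $\mathcal P_*(\tilde\kappa)$ inequality under at least one of them. Then (1) can be solved, or shown infeasible, in time $(L(1+\tilde\kappa))^{O(m)}$, where $L$ is the size of all the data. The algorithm is in EP form, so the assumption need not be verified (Theorem 14).
- With $m=n$ and $\tilde\kappa=0$, the assumption covers all sufficient matrices. Already with $m=4$ and $\tilde\kappa=0$, it covers matrices with exponential optimized handicap, for which the bounds of [2, 7, 11] are exponential (Proposition 4).
- Suppose that $M$ is sufficient and that the disjunction runs over the blocks of a given partition. Then a row rescaling under which it holds need not be known. The running time then also depends on the logarithm of the condition number of that rescaling (Theorem 17).

The algorithms do not follow a fixed weighted central path. They move on an $m$-dimensional grid of weighted centers, whose weights are combinations of the $m$ rescalings. At each center, either one rescaling has small weighted sensitivity or we obtain a certificate. That rescaling becomes the *label* of the center. Wherever all $m$ labels occur close together, the whole Newton matrix has a small inverse. A simplicial fixed point algorithm moves only through such places, and it must cross the grid. Hence all steps have a length independent of the handicap.

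Weighted centers come from the target-following approach [8], and artificial upper bounds from [9]. The walk is Kuhn's simplicial algorithm [10], in the form that Gale used for the game of Hex [5]. We make no attempt to optimize the polynomials, and for $m=1$ the bounds of [11] are better than ours.

Section 2 introduces the matrix classes and analyzes the Newton step. Section 3 constructs the certificates. Section 4 presents the two algorithms and their complexity.

**Notation.** Products, quotients and scalar functions of vectors are taken coordinatewise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $\alpha_+=\max\{\alpha,0\}$. Unless marked otherwise, $\|\cdot\|$ is the maximum norm of a vector and the largest absolute row sum of a matrix. A *feasible point* of (1) satisfies all its conditions except possibly $xs=0$.

## 2. Matrix classes and the Newton step

For a weight vector $d\ge0$ and a number $\kappa\ge0$, put

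$$Q(y;d,\kappa)=\sum_{i=1}^n d_i\Big(y_i(My)_i+4\kappa\,\big(y_i(My)_i\big)_+\Big).$$

**Definition 1** ([9]). $M$ is a *$\mathcal P_*(\kappa)$-matrix* if $Q(y;e,\kappa)\ge0$ for all $y$.

The union of these classes contains the P-matrices. It coincides with the class of sufficient matrices of Cottle, Pang and Venkateswaran [1]; see [6, 9, 14]. Replacing $e$ by $d>0$ amounts to replacing $M$ by $\operatorname{diag}(d)M$.

**Definition 2.** Let $d^1,\dots,d^m>0$. Then $M$ is a *$\mathcal P_*(\kappa;d^1,\dots,d^m)$-matrix* if

$$\max_{1\le k\le m}Q(y;d^k,\kappa)\ge0\quad\text{for all }y.$$

The infimum of the $\kappa\ge 0$ for which such $m$ vectors exist is denoted by $\kappa_m(M)$.

Thus $\kappa_1(M)$ is the optimized handicap, and $\kappa_1(M)\ge\kappa_2(M)\ge\cdots$.

**Definition 3.** Let $\mathcal B_1,\dots,\mathcal B_m$ be a partition of $\{1,\dots,n\}$ into nonempty blocks, with indicator vectors $\mathbf 1_k$. Then $M$ is *blockwise $\mathcal P_*(\kappa)$* if for every $y\ne0$ there is a $k$ with $\mathbf 1_ky\ne0$ and $Q(y;\mathbf 1_k,\kappa)\ge0$.

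For one block this is Definition 1. For $\kappa=0$ it is the $P_0$-property on a Cartesian product [3, Section 3.5].

**Proposition 4.**

(a) Every $\mathcal P_*(\kappa;d^1,\dots,d^m)$-matrix is sufficient.

(b) Every $\mathcal P_*(K)$-matrix is a $\mathcal P_*(0;\,e+4Kn\,e_1,\dots,e+4Kn\,e_n)$-matrix. Hence $\kappa_n(M)=0$ for all sufficient $M$.

(c) For all integers $m,g\ge1$ there is a P-matrix $M$ of order $4m$, with entries in $\{0,\pm1,\pm g\}$, such that $\kappa_{4m}(M)=0$ and $1+4\kappa_m(M)\ge g^2/(4m)$.

**Proof:** Let $S_+$ and $-S_-$ be the sums of the positive and of the negative products $y_i(My)_i$.

(a) If $Q(y;d^k,\kappa)\ge0$, then $S_-\le(1+4\kappa)S_+\max(d^k)/\min(d^k)$. So the handicap is finite.

(b) If $S_+=0$, all products vanish. Otherwise $S_--S_+\le4KS_+\le4Kn\max_iy_i(My)_i$.

(c) Let $M$ be the direct sum of $m$ copies of

$$\begin{pmatrix}1&0&0&-g\\-1&1&0&g\\0&-g&1&0\\0&-g&-1&1\end{pmatrix}.$$

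The principal minors of this matrix on $\{2,4\}$ and $\{2,3,4\}$ are $1+g^2$ and $1+2g^2$, and all others equal 1. So $M$ is a P-matrix and (b) applies. The vectors $(1,1,g/2,0)$ and $(g/2,0,1,1)$ have the products $(1,0,-g^2/4,0)$ and $(-g^2/4,0,1,0)$, respectively.

Given $d^1,\dots,d^m$, let $w_{kl}$ be the larger of the weights that $d^k$ gives to coordinates 1 and 3 of copy $l$. Number the copies so that $\prod_kw_{kk}$ is maximal. By duality for the assignment problem, there are $c_l>0$ with $c_lw_{kl}\le c_kw_{kk}$ for all $k,l$.

In copy $l$, take $\sqrt{c_l}$ times the vector whose negative product lies on the coordinate attaining $w_{ll}$. Under the weights $d^k$, the positive products sum to at most $mc_kw_{kk}$, and one product equals $-c_kw_{kk}g^2/4$. All $m$ inequalities therefore fail when $1+4\kappa<g^2/(4m)$. ∎

The following result is needed only in Section 4.2.

**Theorem 5** (E.-Nagy and Végh [2]). There is a polynomial $P$ such that every rational sufficient matrix of encoding length $L$ is a $\mathcal P_*(2^{P(L)})$-matrix.

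From now on $M$ is arbitrary. By clearing denominators and rounding $\tilde\kappa$ up, we may assume that $M$, $q$, $\tilde\kappa\ge0$ and $d^1,\dots,d^m>0$ are integral. Let $L$ be their total encoding length, and let $\Delta$ be the largest entry of the $d^k$. Let $\Lambda=2^{O(L)}$ be a positive integer bounding the absolute values of all subdeterminants of $[M\ q]$. Put

$$\Omega=4nm^2\big\lceil\sqrt{1+2\tilde\kappa}\,\big\rceil,\quad \beta=3m\Omega,\quad \sigma=\frac1{40\beta},\quad \eta=\frac\sigma{4\beta},\quad \xi=\frac\eta{3\Delta},$$

$$U=\Lambda+2(1+4\tilde\kappa)n\Delta\Lambda^3,\qquad \tau=\frac{\xi}{4mn\Delta\Lambda U^2\beta^3}.$$

Let $N$ be the least integer with $\tau(1+\eta)^N\ge(2n+1)^3\Lambda^2$. Then

$$2\le N=O\big((1+\tilde\kappa)m^6n^2L\big). \tag{2}$$

A *grid point* $\theta\in\{0,\dots,N\}^m$ determines multipliers, weights and shares:

$$t_k=\tau(1+\eta)^{\theta_k},\qquad d=\sum_kt_kd^k,\qquad \pi^k=\frac{t_kd^k}{d}.$$

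Note that $\sum_k\pi^k=e$. Two grid points are *neighbors* if $\|\theta-\theta'\|\le1$. Their weights then differ by a factor of at most $1+\eta$, and their shares by a factor of at most 2.

For $0<x<Ue$ define

$$f(x)=Mx+q,\qquad \varphi(x)=\frac1x-\frac1{U-x},\qquad a(x)=\frac{x(U-x)}U.$$

We solve the equation $d\,f(x)=\varphi(x)$ approximately. Its scaled residual and scaled Newton matrix are

$$r(x,\theta)=a\,(df-\varphi),\qquad J(x,\theta)=ADMA+\operatorname{diag}(c),$$

where $A=\operatorname{diag}(a)$, $D=\operatorname{diag}(d)$ and $c=a^2\big(x^{-2}+(U-x)^{-2}\big)$. We have

$$\frac1a=\frac1x+\frac1{U-x},\qquad a\varphi=e-\frac{2x}U,\qquad \tfrac12\le c_i\le1. \tag{3}$$

We call $x$ a *center* for $\theta$ if $\|r(x,\theta)\|\le\xi$. It is a *regular center* if, in addition, $G=J(x,\theta)^{-1}$ exists and $\|G\|\le\beta$. The absolute sum of row $i$ of $G$ is denoted by $\rho_i(x,\theta)$. Distances are measured by

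$$\delta(x,x')=\|(x'-x)/a(x)\|.$$

If $\delta(x,x')=\delta<1$, then the ratios $x'/x$, $(U-x')/(U-x)$ and $a(x')/a(x)$ lie in $[1-\delta,1+\delta]$. This holds because $a\le\min\{x,U-x\}$ and $a$ is 1-Lipschitz.

**Lemma 6.** Let $x$ be a regular center for $\theta$, and let $\theta'$ be a neighbor of $\theta$.

(a) If $x$ has $O(L)$ bits per coordinate, then $O(L)$ simplified Newton steps give a center $x'$ for $\theta'$ with $\delta(x,x')\le\sigma$. Its coordinates are multiples of a fixed number $2^{-O(L)}$ that depends only on the input.

(b) Every center $x'$ for $\theta'$ with $\delta(x,x')\le4\sigma$ satisfies $\delta(x,x')\le\sigma$.

(c) If $\delta(x,x')\le\sigma$, then $J(x',\theta')$ is nonsingular and $\rho_i(x',\theta')\le2\rho_i(x,\theta)$ for all $i$.

**Proof:** Primed quantities refer to $(x',\theta')$. For $\|u\|\le4\sigma$, write $x'=x+au$ and

$$\Psi(u)=a\Big(d\,f(x')-\frac d{d'}\varphi(x')\Big).$$

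Then $r(x',\theta')=(a'/a)(d'/d)\Psi(u)$, and the factor in front lies in $[1/2,2]$. The Jacobian of $\Psi$ is $J+E(u)$, where $E(u)$ is diagonal and

$$\|E(u)\|\le\frac{1+\eta}{(1-4\sigma)^2}-1\le10\sigma=\frac1{4\beta}.$$

By (3), $\|\Psi(0)\|\le\xi+\eta\le4\eta/3$. So the simplified Newton map $\Gamma(u)=u-G\Psi(u)$ has Lipschitz constant $1/4$, and $\|\Gamma(0)\|\le\sigma/3$.

(a) The map $\Gamma$ sends the cube $\|u\|\le\sigma/2$ into itself, and its fixed point is a zero of $\Psi$. All weights, as well as $\|J\|$ and $1/\xi$, are at most $2^{O(L)}$. Hence $O(L)$ iterations, each with an error of at most $2^{-O(L)}$ in $u$, give a center with $\|u\|\le\sigma$.

It remains to bound $a$ from below. By (3), $|1-2x_i/U|\le a_id_i|f_i|+\xi$. So either $a_i\ge3U/16$ or $a_id_i|f_i|\ge1/4$. In both cases $a_i\ge2^{-O(L)}$. We may therefore round $x'$ to a fixed precision of $O(L)$ bits after each iteration.

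(b) From $u=\Gamma(u)+G\Psi(u)$ we get $\|u\|\le\sigma/3+\|u\|/4+2\beta\xi$. Since $2\beta\xi\le\sigma/6$, this gives $\|u\|\le2\sigma/3$.

(c) We have $J'=\operatorname{diag}\big(a'd'/(ad)\big)\,(J+E)\,\operatorname{diag}(a'/a)$. Row $i$ of $(J+E)^{-1}=G(I+EG)^{-1}$ has absolute sum at most $4\rho_i/3$. The diagonal factors multiply this by at most $(1+\eta)(1-\sigma)^{-2}\le3/2$. ∎

## 3. Certificates

A *certificate* is a vector $y$ with $Q(y;d^k,\tilde\kappa)<0$ for all $k$. We call $y$ a *strong certificate* if

$$-\min_iy_i(My)_i>(1+4\tilde\kappa)\,\Delta\sum_i\big(y_i(My)_i\big)_+. \tag{4}$$

Every strong certificate is a certificate, since $e\le d^k\le\Delta e$.

The next two lemmas turn large entries of $G$ into violated inequalities.

**Lemma 7.** Let $J(x,\theta)u=p$ and $y=a(x)u$. For every vector $\omega\ge0$ and every $\kappa\ge0$,

$$Q(y;\omega d,\kappa)\le\sum_i\omega_i\Big((1+2\kappa)p_i^2-\tfrac14u_i^2\Big).$$

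**Proof:** Multiplying equation $i$ by $u_i$ gives $d_iy_i(My)_i=u_ip_i-c_iu_i^2$. As $c_i\ge1/2$, this is at most $p_i^2/2$, and also at most $p_i^2-u_i^2/4$. ∎

**Lemma 8.** Let $(i_\nu,j_\nu)$ be index pairs and let $b_\nu>0$, for $\nu=1,\dots,\ell$. There is a $z\in\{0,\dots,\ell\}^\ell$ such that $p=\sum_\nu z_\nu b_\nu e_{j_\nu}$ satisfies

$$|(Gp)_{i_\nu}|\ge\tfrac12b_\nu|G_{i_\nu j_\nu}|\quad\text{for all }\nu.$$

**Proof:** Fix all coordinates of $z$ except $z_\nu$. Then $(Gp)_{i_\nu}$ runs through an arithmetic progression with difference $b_\nu G_{i_\nu j_\nu}$. So inequality $\nu$ fails for at most one value of $z_\nu$. Altogether at most $\ell(\ell+1)^{\ell-1}<(\ell+1)^\ell$ vectors $z$ fail. ∎

An index $k$ is *admissible* at a regular center if $\pi^k_i\rho_i^2\le\Omega^2$ for all $i$.

**Lemma 9.** Let $x$ be a regular center for $\theta$.

(a) If $\theta_k=0$, then $k$ is admissible.

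(b) If no index is admissible, then for each $k$ there is a pair $(i_k,j_k)$ with

$$\pi^k_{i_k}G_{i_kj_k}^2>(\Omega/n)^2, \tag{5}$$

and a certificate can be found among $(m+1)^m$ Newton directions.

**Proof:** (a) Row $i$ of the equation $JG=I$ gives $\rho_i\le2(1+d_in\Lambda U^2\beta)$. If $d_in\Lambda U^2\beta\le1$, then $\rho_i\le4\le\Omega$. Otherwise $\pi_i^k\le\tau\Delta n\Lambda U^2\beta\le\beta^{-2}$, and so $\pi^k_i\rho_i^2\le1$.

(b) Let $i_k$ violate the admissibility of $k$, and let $j_k$ index an entry of largest absolute value in row $i_k$ of $G$. This gives (5).

Take $p$ from Lemma 8 with all $b_\nu=1$, so that $\|p\|_2^2\le m^4$. Put $y=a\,(Gp)$. Lemma 7 with $\omega=\pi^k$ yields

$$t_k\,Q(y;d^k,\tilde\kappa)<(1+2\tilde\kappa)m^4-\frac{\Omega^2}{16n^2}\le0$$

for every $k$. ∎

For a general matrix, one grid point may have centers that are far apart. This also gives a certificate.

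**Lemma 10.** If $x$ and $\tilde x$ are centers for the same grid point and $\delta(x,\tilde x)>\sigma$, then $y=\tilde x-x$ is a strong certificate.

**Proof:** Put

$$\alpha_i=\frac{|y_i|}{\sqrt{x_i\tilde x_i}},\qquad \bar\alpha_i=\frac{|y_i|}{\sqrt{(U-x_i)(U-\tilde x_i)}},\qquad\gamma_i=\sqrt{\alpha_i^2+\bar\alpha_i^2}.$$

Then $y_i\big(\varphi(\tilde x)-\varphi(x)\big)_i=-\gamma_i^2$. Moreover,

$$|y_i|/x_i+|y_i|/\tilde x_i=\alpha_i\sqrt{\alpha_i^2+4}\le\alpha_i^2+2\alpha_i,$$

and the analogous estimate holds with $\bar\alpha_i$. By (3),

$$|y_i|/a_i+|y_i|/\tilde a_i\le\gamma_i^2+3\gamma_i. \tag{6}$$

Since $df=\varphi+r/a$ at both points and $\xi\le1/4$, we obtain

$$d_iy_i(My)_i\le-\gamma_i^2+\xi(\gamma_i^2+3\gamma_i)\le-\tfrac12\gamma_i^2+9\xi^2.$$

By (6) and the assumption, some $\gamma_i$ exceeds $\sigma/4$. For this $i$, the right-hand side is at most $-\sigma^2/64$.

With $T=\sum_kt_k$ we have $Te\le d\le\Delta Te$. So the left-hand side of (4) is at least $\sigma^2/(64\Delta T)$. The right-hand side of (4) is at most

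$$\frac{9(1+4\tilde\kappa)\Delta n\xi^2}T=\frac{(1+4\tilde\kappa)n\sigma^2}{16\beta^2\Delta T}.$$

This is smaller, because $\beta^2>4n(1+4\tilde\kappa)$. ∎

The last lemma of this section treats the far side of the grid. Its first half is the usual rounding argument [9].

**Lemma 11.** Suppose that (1) has a feasible point. From a center for a grid point with $\max(\theta)=N$, one can compute in polynomial time a solution of (1) or a strong certificate.

**Proof:** Consider the polyhedron

$$\mathcal R=\{(x,\bar x,s,\bar s)\ge0:\ x+\bar x=Ue,\ s-\bar s=Mx+q\}.$$

Its basis determinants are, up to sign, 1 or minors of $M$. So the nonzero coordinates of its vertices are at least $1/\Lambda$.

By (3), the center $x$ gives a point $w\in\mathcal R$ with $s=(e+r)/(dx)$ and $\bar s=(e-r)/(d\bar x)$. Since $d\ge(2n+1)^3\Lambda^2e$, all products $x_is_i$ and $\bar x_i\bar s_i$ are below $((2n+1)\Lambda)^{-2}$. Let $\mathcal S$ be the set of coordinates of $w$ that are below $1/((2n+1)\Lambda)$. Then $\mathcal S$ meets every complementary pair.

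By Carathéodory's theorem, $w$ is a convex combination of at most $2n+1$ vertices plus a nonnegative vector. So some vertex is at most $(2n+1)w$, and therefore vanishes on $\mathcal S$. Linear programming finds a vertex $(x,\bar x,s,\bar s)$ that vanishes on $\mathcal S$. It satisfies $xs=\bar x\bar s=0$. If $\bar s=0$, then $(x,s)$ solves (1).

Otherwise, compute a feasible vertex $(x^0,s^0)$ of (1). Its coordinates are at most $\Lambda$. Put $y=x-x^0$.

- If $\bar s_i=0$, then $y_i(My)_i=(x_i-x_i^0)(s_i-s_i^0)\le\Lambda^2$.
- If $\bar s_i>0$, then $x_i=U$, $s_i=0$ and $\bar s_i\ge1/\Lambda$. Hence $y_i(My)_i\le-(U-\Lambda)/\Lambda=-2(1+4\tilde\kappa)n\Delta\Lambda^2$.

Thus (4) holds. ∎

## 4. Interior point algorithms in EP form

### 4.1. Given rescalings

We use the standard triangulation of the cube $[0,N]^m$ into $m!\,N^m$ simplices [10]. The vertices of a simplex are obtained from a grid point by adding the $m$ unit vectors one after another, in some order. Any two of them are neighbors.

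Algorithm 1 stores a center $x(\theta)$ and a label in $\{1,\dots,m\}$ for every grid point that it visits, and never changes them. A *door* is a face with $m$ vertices that carry all $m$ labels.

**Algorithm 1: Simplicial interior point algorithm**

```
Input:
  integral M, q and a bound κ̃ ≥ 0;
  positive integral vectors d^1, ..., d^m;
begin
  if ((1) has no feasible point) then return a Farkas vector;
  F := {0, e_1, e_1+e_2, ..., e_1+...+e_(m-1)};
  for θ in F do x(θ) := (U/2)e, label(θ) := min{k : θ_k = 0};
  repeat
    enter the simplex that contains F and was not used in the
      previous iteration; let θ be its vertex outside F;
    compute a center x for θ from a stored center of F;  % Lemma 6(a)
    if (θ was visited before) then
      if (δ(x, x(θ)) > σ) then return x(θ) - x;          % Lemma 10
    else
      x(θ) := x;
      if (some θ_k = 0) then label(θ) := min{k : θ_k = 0};
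      else if (some k is admissible) then label(θ) := k;
      else return a certificate;                         % Lemma 9(b)
    if (max(θ) = N) then
      return a solution or a certificate;                % Lemma 11
    replace by θ the vertex of F that has the same label;
end.
```

We first show that the Newton systems stay well conditioned.

**Lemma 12.** At the start of every iteration, $F$ is a door. Its stored centers are regular, their labels are admissible, and $\delta(x(\theta),x(\theta'))\le\sigma$ for all $\theta,\theta'\in F$. Every newly stored center is regular.

**Proof:** The initial vertices have the labels $1,\dots,m$, and their weights are at most $2m\tau\Delta$. At $x=(U/2)e$ we have $\varphi=0$, $c=e/2$ and $\|f\|\le n\Lambda U$. The choice of $\tau$ gives $\|r\|\le\xi$ and $\|ADMA\|\le1/4$. So $\|G\|\le4\le\beta$, and the labels are admissible by Lemma 9(a).

Now consider an iteration. Let $\theta^k$ be the vertex of $F$ with label $k$, and let $x^k$ be its center. Suppose that the algorithm does not stop by Lemma 10, and let $\hat x=x(\theta)$ be the stored center of the new vertex.

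We can pass from $x^k$ to $\hat x$ in at most three moves of $\delta$-length at most $\sigma$: to the center from which Newton's method starts, then to $x$, then to $\hat x$. Hence

$$\delta(x^k,\hat x)\le\sigma+\sigma(1+\sigma)+\sigma(1+\sigma)^2\le4\sigma.$$

Lemma 6(b) improves this to $\delta(x^k,\hat x)\le\sigma$. By Lemma 6(c), $J(\hat x,\theta)$ is nonsingular, and

$$\rho_i(\hat x,\theta)\le2\rho_i(x^k,\theta^k)\quad\text{for all }i\text{ and }k.$$

Fix $i$, and choose $k$ with $\pi_i^k\ge1/m$ at $\theta$. Then $\pi^k_i\ge1/(2m)$ at $\theta^k$, where $k$ is admissible. Therefore

$$\rho_i(\hat x,\theta)\le2\sqrt{2m}\,\Omega\le\beta.$$

So $\hat x$ is regular.

Since $\delta(\hat x,x^k)\le\sigma/(1-\sigma)\le4\sigma$, Lemma 6(b) applied at $\hat x$ gives $\delta(\hat x,x^k)\le\sigma$. If $\theta$ has a label, it is admissible, either by its choice or by Lemma 9(a). Finally, the replacement step keeps all $m$ labels in $F$. ∎

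The next lemma is the classical path argument [5, 10].

**Lemma 13.** The simplex required in each iteration exists, and no simplex is entered twice.

**Proof:** Extend the stored labels to the whole grid, using the rule $\min\{k:\theta_k=0\}$ wherever it applies. A simplex that contains a door contains exactly two. A door lies in one simplex if it is on the boundary of the cube, and in two otherwise. The initial door lies in the facet $\theta_m=0$. So the walk follows a simple path, and it can end only at another boundary door.

No other door lies in a facet $\theta_k=0$. Indeed, all labels in that facet are at most $k$, so a door requires $k=m$. The vertices of such a door form a chain $\theta^1\le\dots\le\theta^m$ whose consecutive differences are unit vectors. Labels do not decrease along the chain, so $\theta^k$ has label $k$. Thus $\theta^k_k=0$ for all $k$, which forces $\theta^1=0$. The first $k-1$ coordinates of $\theta^k$ are positive, and its coordinates sum to $k-1$. Hence $\theta^k=e_1+\dots+e_{k-1}$, and this is the initial door.

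The algorithm stops before $F$ can lie in a facet $\theta_k=N$. ∎

We can now state the main result.

**Theorem 14.** Let $M$ and $q$ be arbitrary rational data. Let a rational $\tilde\kappa\ge0$ and positive rational vectors $d^1,\dots,d^m$ be given, and let $L$ be the total encoding length. In time $(L(1+\tilde\kappa))^{O(m)}$, Algorithm 1 returns one of the following:

1. an exact solution of (1);
2. a vector $z\ge0$ with $M^Tz\le0$ and $q^Tz<0$, proving that (1) has no feasible point;
3. a vector $y$ with $Q(y;d^k,\tilde\kappa)<0$ for all $k$, proving that $M$ is not a $\mathcal P_*(\tilde\kappa;d^1,\dots,d^m)$-matrix.

The size of the output is polynomial in $L$ and $\tilde\kappa$.

**Proof:** The feasibility test is a linear program. By Lemmas 12 and 13, the algorithm is well defined and stops within $m!\,N^m$ iterations. Its output is correct by Lemmas 9, 10 and 11.

The stored centers have $O(L)$ bits per coordinate, and the weights have $O(L+N\log\beta)$ bits. So each iteration takes time polynomial in $L$ and $\tilde\kappa$. The search in Lemma 9(b) is performed at most once. The bound follows from (2) and $m,n\le L$. ∎

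### 4.2. Blocks with an unknown rescaling

Let a partition $\mathcal B_1,\dots,\mathcal B_m$ and an integer $\kappa\ge0$ be given, and let $b(i)$ be the index of the block containing $i$. In this subsection we make two assumptions:

- $M$ is sufficient.
- $\operatorname{diag}(d^*)M$ is blockwise $\mathcal P_*(\kappa)$ for some unknown $d^*>0$.

By Theorem 5, we know an integer $K$ of polynomial length for which $M$ is a $\mathcal P_*(K)$-matrix. Put

$$h^*=\log_2\big(d^*/\min(d^*)\big),\qquad H=\max(h^*).$$

As in [2], each failed run is used to improve the rescaling. We work with logarithms of the weights, and use the relaxation method [12] in place of the ellipsoid method.

**Algorithm 2: Rescaling algorithm**

```
Input:
  integral M, q, κ, K and a partition B_1, ..., B_m;
begin
  h := 0;  κ̃ := 4κ + 2;
  repeat
    R := (1+2K) 2^(max(h) - min(h));  W := β^2 R^m;
    d^k := 2^(h - min(h)e) (e + W 1_k)  for k = 1, ..., m;
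    run Algorithm 1;
    if (it finds a solution or a Farkas vector) then return it;
    find a block cycle (i_ν, j_ν), ν = 1, ..., ℓ;        % Lemma 15
    v := sum over ν of (e_(j_ν) - e_(i_ν));
    h := h + v;                                          % Lemma 16
end.
```

The number $\beta$ depends only on $n$, $m$ and $\tilde\kappa$, so $W$ is well defined.

A *block cycle* consists of distinct blocks $\mathcal B_{k_1},\dots,\mathcal B_{k_\ell}$, where $\ell\ge1$, and index pairs with

$$i_\nu\in\mathcal B_{k_\nu},\qquad j_\nu\in\mathcal B_{k_{\nu+1}},\qquad |G_{i_\nu j_\nu}|>\Omega/n.$$

Here $k_{\ell+1}=k_1$.

**Lemma 15.** If Algorithm 1 returns a certificate, then it stops at a regular center with no admissible index, and the pairs in (5) contain a block cycle.

**Proof:** Since $\Delta\ge W\ge1+4K$, a strong certificate would contradict the $\mathcal P_*(K)$ property. So the algorithm stops by Lemma 9(b).

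Put $T_l=\sum_kt_k+Wt_l$, so that $d_i=2^{h_i-\min(h)}T_{b(i)}$. Let $T_{\min}=\min_lT_l$.

Apply Lemma 7 with $p=e_j$, $\omega=1/d$ and the parameter $K$. Since $M$ is $\mathcal P_*(K)$, this gives $G_{ij}^2\le4(1+2K)d_i/d_j$ for all $i,j$. The pairs in (5) have $G_{i_kj_k}^2>16$. Hence

$$T_{b(j_k)}\le R\,T_{b(i_k)}. \tag{7}$$

If $i_k\notin\mathcal B_k$, then $\pi^k_{i_k}=t_k/T_{b(i_k)}$. In that case (5) and $\|G\|\le\beta$ give $\beta^2t_k>T_{\min}$, and so $T_k>R^mT_{\min}$. In other words,

$$T_k\le R^mT_{\min}\quad\text{implies}\quad i_k\in\mathcal B_k. \tag{8}$$

Start with an index $k_1$ attaining $T_{\min}$, and put $k_{\nu+1}=b(j_{k_\nu})$. By induction, (7) and (8) show that $T_{k_\nu}\le R^{\nu-1}T_{\min}$ and $i_{k_\nu}\in\mathcal B_{k_\nu}$ for $\nu\le m$. The first repetition among $k_1,\dots,k_{m+1}$ closes a block cycle. ∎

The next estimate is a block analogue of Rump's bound on cycle products [13], which was brought into the analysis of IPMs in [11].

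**Lemma 16.** Each update of $h$ decreases $\|h^*-h\|_2^2$ by at least 2.

**Proof:** For positive block multipliers $\lambda_1,\dots,\lambda_m$, put $\omega_i=\lambda_{b(i)}d_i^*/d_i$. Each block of the cycle contains exactly one $i_\nu$ and exactly one $j_\nu$. So the factors $\lambda_l$ and $T_l$ cancel in the product

$$\prod_\nu\frac{\omega_{i_\nu}}{\omega_{j_\nu}}=2^{-v^T(h^*-h)}=:\zeta^\ell,\qquad\zeta>0.$$

Choose the multipliers successively along the cycle so that each factor of this product equals $\zeta$.

Suppose that $\zeta\ge1/4$. Take $p$ from Lemma 8 with $b_\nu=\omega_{j_\nu}^{-1/2}$, and put $u=Gp$ and $y=au$. Then $\omega_{i_\nu}u_{i_\nu}^2>\zeta\Omega^2/(4n^2)$ for all $\nu$, so $y\neq0$.

On a block $\mathcal B_k$ of the cycle, the sum of the $\omega_ip_i^2$ is at most $m^2$. Lemma 7 therefore gives

$$\lambda_kQ(y;d^*\mathbf 1_k,\kappa)<(1+2\kappa)m^2-\frac{\zeta\Omega^2}{16n^2}\le(1+2\kappa)m^2-\frac{(1+2\tilde\kappa)m^4}4<0.$$

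On every other block $p$ vanishes. There Lemma 7 gives $Q(y;d^*\mathbf 1_k,\kappa)<0$ unless $\mathbf 1_ky=0$. This contradicts the blockwise property of $\operatorname{diag}(d^*)M$.

Hence $\zeta<1/4$, that is, $v^T(h^*-h)>2\ell$. Since $\|v\|_2^2\le2\ell$, we conclude that

$$\|h^*-h-v\|_2^2\le\|h^*-h\|_2^2-2\ell.\qquad∎$$

**Theorem 17.** Let a rational sufficient matrix $M$, a rational vector $q$, a partition into $m$ blocks and an integer $\kappa\ge0$ be given, of total encoding length $L$. Suppose that $\operatorname{diag}(d^*)M$ is blockwise $\mathcal P_*(\kappa)$ for some $d^*>0$, and let $H=\log_2\big(\max(d^*)/\min(d^*)\big)$. Without knowing $d^*$ or $H$, Algorithm 2 solves (1), or proves that it has no feasible point, in time

$$\big((L+H)(1+\kappa)\big)^{O(m)}.$$

**Proof:** Initially $\|h^*-h\|_2^2\le nH^2$. By Lemma 16 there are at most $nH^2/2$ updates, and $\|h\|_2\le2\sqrt n\,H$ throughout. So the vectors $d^k$ always have length polynomial in $L+H$. Now apply Theorem 14 to each run. ∎

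As an application, consider a game with $m$ players. Player $k$ chooses a vector $x_k$ in a nonempty polyhedron $\{x_k\ge0:B_kx_k\ge b_k\}$ to minimize

$$\tfrac12x_k^TZ_{kk}x_k+\sum_{l\ne k}x_k^TZ_{kl}x_l+c_k^Tx_k,$$

where $Z_{kk}$ is symmetric. The game has the *P-property* if $\max_ky_k^T(Zy)_k>0$ for all $y\ne0$. Such a game has a unique Nash equilibrium [3, Section 3.5].

**Corollary 18.** The Nash equilibrium of such a game with the P-property and rational data of length $L$ can be computed exactly in time $L^{O(m)}$.

**Proof:** The P-property makes each $Z_{kk}$ positive definite. So the equilibrium is characterized by the players' optimality conditions. These form an LCP with

$$M=\begin{pmatrix}Z&-B^T\\B&0\end{pmatrix},\qquad B=\operatorname{diag}(B_1,\dots,B_m).$$

Let block $k$ consist of the variables and multipliers of player $k$. For a vector $w$ with strategy part $y$, the terms containing $B_k$ cancel, and $Q(w;\mathbf 1_k,0)=y_k^T(Zy)_k$. If $y\neq0$, one of these numbers is positive. If $y=0$, they all vanish. Hence $M$ is blockwise $\mathcal P_*(0)$.

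By compactness, $y^TZy+W\max_ky_k^T(Zy)_k\ge0$ for all $y$ once $W$ is large. So $M$ is a $\mathcal P_*(0;e+W\mathbf 1_1,\dots,e+W\mathbf 1_m)$-matrix, and it is sufficient by Proposition 4(a). Theorem 17 applies with $H=\kappa=0$. ∎

## 5. Summary

An interior point method does not need one $\mathcal P_*(\kappa)$ inequality that holds for all vectors. A disjunction of a fixed number of given rescaled inequalities is enough for a running time polynomial in $L$ and $\kappa$. For an arbitrary matrix, the method can fail only by producing a vector that violates all of them.

This does not give a polynomial algorithm for all sufficient LCPs. By Proposition 4(b) and Theorem 5, a version of Theorem 14 that is also polynomial in $m$ would give one. We also do not know whether the vectors $d^k$ in Theorem 14, or the partition in Theorem 17, can be removed from the input.
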